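# Spectrum Approximation of Large Ultrametric Matrices: Two Phase Transitions for Haar-like Wavelets on Random Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorman and Lladser observed that when the covariance matrix of the microbial Tree of Life is written in the Haar-like wavelet basis of the tree, its sorted diagonal nearly reproduces its spectrum. They left the explanation open. We determine when this happens in Aldous's beta-splitting trees with $n$ leaves and i.i.d. positive branch lengths of finite fourth moment. Consider the ratio of the $k$-th largest diagonal entry to the $k$-th largest eigenvalue. In probability, and uniformly over ranks $1\ll k\ll n$, it tends to one if $\beta\ge-1$, to a constant larger than one if $-\phi<\beta<-1$, and to infinity if $-2<\beta\le-\phi$, where $\phi$ is the golden ratio. The first range contains the Yule and critical models, and there we find the eigenvalue asymptotics explicitly. The second contains the uniform model. The agreement in the first range is forced by the invariance of the trace, and holds although many of the wavelets stay far from being eigenvectors. These results follow from a theorem on a wider class of Markov branching trees. For arbitrary trees, we also bound sums of leading eigenvalues in terms of the diagonal and the height.

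## 1. Introduction

Strictly ultrametric matrices describe the covariance of a Brownian trait that evolves along a phylogeny. Their eigenvalues are the variances of the principal components of the trait. It is natural to ask whether these variances can be read from the speciation events in the tree.

**Definition 1.1 ([15]).** An *out-rooted bifurcating tree* (ORB-tree) is a finite rooted tree whose root $\circ$ has one child and whose other internal nodes have two. The edge above a node $v\ne\circ$ has a length $\ell(v)\ge0$, which is positive if $v$ is a leaf. The *covariance matrix* of the tree is
$$S:=\sum_{v\ne\circ}\ell(v)\,\delta_v\delta_v',$$
where $\delta_v$ is the indicator vector of the leaves that descend from $v$.

These are exactly the strictly ultrametric matrices [20, 15]. Each ORB-tree also carries an orthonormal basis of Haar-like wavelets $\varphi_v$, one for each internal node [14]. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $S$. Let $\lambda_{(1)}\ge\dots\ge\lambda_{(n)}$ be the sorted values of $\lambda_v:=\varphi_v'S\varphi_v$, which we call the *Haar-like diagonal*.

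Gorman and Lladser [15] showed that this basis sparsifies $S$ for most large trees, and that it diagonalizes $S$ only for the special class of trace-balanced trees. Yet on the Greengenes phylogeny, with about $10^5$ leaves, they found that $\lambda_{(k)}$ tracks $\mu_k$ over the 500 ranks they computed. Perturbation bounds did not account for this, and they posed the problem of anticipating the accuracy from the tree [15, Section 6.1]. We solve the problem asymptotically for the standard one-parameter family of random phylogenies.

**Definition 1.2 ([1]).** For $\beta>-2$, the *beta-splitting tree* with $n$ leaves is grown from the top. Independently of the other clades, a clade of $j\ge2$ leaves divides into clades of $i$ and $j-i$ leaves, $0<i<j$, with probability proportional to $\binom ji\int_0^1x^{i+\beta}(1-x)^{j-i+\beta}dx$.

The Yule model is $\beta=0$ and the uniform model is $\beta=-3/2$. The shapes of published phylogenies are best matched near the critical value $\beta=-1$ [2, 9].

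We write $x_k\simeq y_k$ if, for every sequence $K_n\to\infty$,
$$\max_{K_n\le k\le n/K_n}|x_k/y_k-1|\longrightarrow0\quad\text{in probability, as }n\to\infty.$$
We say that $x_k$ *diverges* if its minimum over each such range tends to infinity in probability. Let $\phi:=(1+\sqrt5)/2$.

**Theorem 1.3.** *Give the beta-splitting tree i.i.d. positive branch lengths with mean one and finite fourth moment.*

1. *If $\beta\ge-1$ then $\lambda_{(k)}\simeq\mu_k$, and $\sum_{k=1}^n|\mu_k-\lambda_{(k)}|/\operatorname{tr}S\to0$ in probability. Moreover, with $\Psi$ the digamma function,*
$$\mu_k\simeq\frac{n/k}{\Psi(2\beta+3)-\Psi(\beta+2)}\quad(\beta>-1),\qquad\mu_k\simeq\frac6{\pi^2}\,\frac nk\ln\frac nk\quad(\beta=-1).$$
2. *If $-\phi<\beta<-1$ then $\lambda_{(k)}\simeq\kappa\,\mu_k$ for a finite constant $\kappa>1$.*
3. *If $-2<\beta\le-\phi$ then $\lambda_{(k)}/\mu_k$ diverges.*

The mechanism is as follows. When $\beta\ge-1$, the self-similarity of the tree makes both sequences follow Zipf's law, that is, decay like $1/k$ up to a common slowly varying factor. Each has its own constant. Under Zipf's law almost all of the trace comes from the intermediate ranks, and since the two sequences have the same sum, the constants must coincide. When $\beta<-1$ the decay is faster and the constants separate. The second transition occurs when very uneven splits take over the diagonal.

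Later work on this basis extended the sparsification to $k$-regular trees [23], and identified the wavelets as eigenvectors of a different operator, the ultrametric Laplacian [19]. Qin and Colwell [21] found power-law tails in phylogenetic covariance spectra. The closest rigorous results are the Weyl laws of Croydon and Hambly for the continuum random tree and for stable trees [11, 12]. The exponent we obtain at $\beta=-3/2$ is theirs, and our eigenvalue count follows the strategy of cutting and renewal used there and in [17]. None of these works compares the spectrum asymptotically with the Haar-like diagonal. The principle that a $1/k$ tail is detected by the logarithmic divergence of a trace goes back to Dixmier [13].

### 1.1. Paper organization

Section 2 contains results for arbitrary trees. Section 3 introduces a general random model, states the main theorem for it, and describes its clades. Section 4 counts eigenvalues and diagonal entries above a threshold, and Section 5 compares the two counts. Section 6 deduces Theorem 1.3 and returns to the Tree of Life. One lemma is proved in the Appendix.

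### 1.2. Paper notation and terminology

Trees have $n$ leaves. $L(v)$ is the set of leaves below $v$, and $|v|:=|L(v)|$. A *split* is an internal node $v\ne\circ$. Its children are $v0$ and $v1$, and $\rho_v:=|v0|/|v|$. We put $\omega(x):=\min\{x,1-x\}$.

For $v\neq\circ$, $T_v$ is the ORB-tree formed by the descendants of $v$ and the edge above $v$. Its covariance matrix is $S_v$, and $\bar S_v$ is the average of the $|v|^2$ entries of $S_v$.

The wavelets are $\varphi_\circ:=\mathbf 1/\sqrt n$ and, for each split,
$$\varphi_v:=\sqrt{\frac{|v0||v1|}{|v|}}\left(\frac{\delta_{v0}}{|v0|}-\frac{\delta_{v1}}{|v1|}\right).$$
We write $\hat S(u,v):=\varphi_u'S\varphi_v$, and $D$ for the diagonal part of $\hat S$.

For a symmetric matrix $A$, $\|A\|_F$ is its Frobenius norm and $N(A,t)$ is its number of eigenvalues larger than $t$. For $s,t>0$,
$$N(A,t)\le\|A\|_F^2/t^2,\qquad N(A+B,s+t)\le N(A,s)+N(B,t),\tag{1.1}$$
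and $N(A+B,t)\ge N(A,t)$ if $B$ is positive semidefinite. See [7] for these facts and for the inequalities of Schur, Ky Fan and Hoffman–Wielandt.

## 2. Haar-like Diagonal of Arbitrary ORB-trees

We have $\hat S(u,v)=\sum_w\ell(w)\langle\varphi_u,\delta_w\rangle\langle\varphi_v,\delta_w\rangle$. For a split $v$, only its proper descendants $w$ contribute. This gives three facts, which restate formulas in [15]. First, $\hat S(u,v)=0$ if $L(u)\cap L(v)=\emptyset$. Second, for each split,
$$\lambda_v=\frac{|v0||v1|}{|v|}\big(\bar S_{v0}+\bar S_{v1}\big).\tag{2.1}$$
Third, if $v$ is a split of $T_{u0}$ then
$$\hat S(u,v)=\sqrt{\frac{|u1|}{|u0||u|}}\sqrt{\frac{|v0||v1|}{|v|}}\,\big(|v0|\bar S_{v0}-|v1|\bar S_{v1}\big).\tag{2.2}$$

The first fact, with a standard decomposition of positive block matrices, yields a converse to Schur's inequality. Set $\lambda_{(j)}:=0$ for $j>n$.

**Theorem 2.1.** *If every path from the root to a leaf has at most $H$ edges then, for $1\le k\le n$,*
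$$\sum_{j\le k}\lambda_{(j)}\le\sum_{j\le k}\mu_j\le\sum_{j\le Hk}\lambda_{(j)}.$$

*Proof.* The first inequality is Schur's. For $0\le d<H$, let $P_d$ be the coordinate projection onto the internal nodes of depth $d$. These nodes have disjoint leaf sets, so $P_d\hat SP_d$ is diagonal. Now $\hat S=\sum_d\hat S^{1/2}P_d\hat S^{1/2}$, and the $d$-th term has the same non-zero eigenvalues as $P_d\hat SP_d$. By Ky Fan's inequality, $\sum_{j\le k}\mu_j$ is at most the sum over $d$ of the $k$ largest $\lambda_v$ at depth $d$. At most $Hk$ nodes are involved. ∎

**Corollary 2.2.** *If $1\le k_1<k_2\le n$ and $\lambda_{(k)}\le b/k$ for all $k>k_1$, then*
$$\Big|\sum_{k_1<k\le k_2}(\mu_k-\lambda_{(k)})\Big|\le b\ln H.$$

*Proof.* For $k\ge k_1$, the sum $\sum_{j\le k}(\mu_j-\lambda_{(j)})$ lies between $0$ and $\sum_{k<j\le Hk}b/j\le b\ln H$. ∎

If $\lambda_{(k)}$ is also bounded below by a multiple of $b/k$ on the window, the relative error is of order at most $\ln H/\ln(k_2/k_1)$. This criterion can be checked on a given tree, but it controls only sums. To reach individual eigenvalues we need the following discrete analogue of a bound of Solomyak [22].

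**Lemma 2.3.** *For any non-negative branch lengths with sum $\Lambda$, and any $t>0$, $N(S,t)\le2\sqrt{n\Lambda/t}$.*

*Proof.* Let $d(v)$ be the weighted distance from $v$ to the root, and let $b>0$. For $z\in[0,b)$, mark $v$ if the interval $(d(v)-\ell(v),d(v)]$ meets $z+b\mathbb Z$. Averaging over $z$ shows that some $z$ produces at most $\Lambda/b$ marks.

For unmarked $v\ne\circ$, let $\tilde\delta_v$ indicate the leaves reached from $v$ by a descending path of unmarked nodes. Let $\tilde S:=\sum_{v\text{ unmarked}}\ell(v)\tilde\delta_v\tilde\delta_v'$. The edges above an unmarked path have total length at most $b$, so $\operatorname{tr}\tilde S\le nb$. If $x$ is orthogonal to $\delta_w$ for every marked $w$, then $x'Sx=x'\tilde Sx$. By the min-max principle, $N(S,t)\le\Lambda/b+nb/t$. Now optimize over $b$. ∎

## 3. Markov Branching ORB-trees

Our general model has three ingredients.

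- A measure $\nu$ on $(0,1)$ with a positive density that is symmetric about $1/2$. We assume that $J_p:=\int\omega(x)^p\,\nu(dx)$ is finite for some $p\in(0,1)$.
- A continuous non-decreasing function $h:[1,\infty)\to(0,\infty)$ that is regularly varying with index $\alpha\in[0,1)$. That is, $h(xy)/h(x)\to y^\alpha$ as $x\to\infty$, for each $y>0$.
- A random variable $X>0$ with $\mathbb EX=1$ and $\mathbb EX^4<\infty$.

Define $a_j:=\int(1-x^j-(1-x)^j)\,\nu(dx)$ for $j\ge2$, and $a_1:=a_2$.

**Definition 3.1.** In the random tree $\mathbb T_n$, each clade of $j\ge2$ leaves independently sends $i$ leaves to its first child, $0<i<j$, with probability $a_j^{-1}\binom ji\int x^i(1-x)^{j-i}\nu(dx)$. The branch lengths are $\ell(v):=X_v\,h(|v|)/a_{|v|}$, where the $X_v$ are independent copies of $X$.

The lengths are i.i.d. when $h(j)=a_j$. From now on $S=S_n$ is the covariance matrix of $\mathbb T_n$. Put
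$$g(x):=x\,h(x),\qquad\theta:=\frac1{1+\alpha},\qquad\mathcal E:=2\int x\ln(1/x)\,\nu(dx)<\infty.$$

**Theorem 3.2.** *There is a constant $c_S\in(0,\infty)$ such that $\mu_k\simeq c_S^{1+\alpha}g(n/k)$. Furthermore:*

1. *If $\alpha=0$ then $c_S=1/\mathcal E$, $\lambda_{(k)}\simeq\mu_k$, and $\sum_k|\mu_k-\lambda_{(k)}|/\operatorname{tr}S\to0$ in probability.*
2. *If $\alpha>0$ and $J_p<\infty$ for some $p\in(0,\theta)$, then $\lambda_{(k)}\simeq\kappa\mu_k$ for a finite constant $\kappa>1$.*
3. *If $J_\theta=\infty$ then $\lambda_{(k)}/\mu_k$ diverges.*

The proof ends in Section 5. Positive constants $C$ and $\eta$ may depend on the model and on fixed exponents, and may change between lines. We often use Potter's bounds [8]: for each $\epsilon>0$,
$$C^{-1}y^{\alpha-\epsilon}\le h(xy)/h(x)\le Cy^{\alpha+\epsilon},\qquad x,y\ge1.\tag{3.1}$$
The *intermediate limit* refers to $m\to\infty$ and $n/m\to\infty$, at arbitrary rates, with $m$ real.

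### 3.1. Embedding in a fragmentation

We use the following facts from [6, Chapter 3] and [16, Sections 2–3]. There is an exchangeable process $\Pi(s)$ of successively finer partitions of $\mathbb N$ whose restriction to $\{1,\dots,n\}$ has the shape of $\mathbb T_n$ as its genealogy. At rate $\nu(dx)$, each block is divided by independent coin tosses of bias $x$. A split $v$ of $\mathbb T_n$ lives for a time $Y_v/a_{|v|}$, where, given the shape, the $Y_v$ are independent standard exponentials.

The block containing $1$ has asymptotic frequency $e^{-\xi_s}$. Here $\xi$ is a subordinator without drift or killing, whose Lévy measure is the image of $2x\,\nu(dx)$ under $x\mapsto-\ln x$. Given $\xi_s$, the size $B_n(s)$ of this block within $\{1,\dots,n\}$ is distributed as $1+\mathrm{Bin}(n-1,e^{-\xi_s})$. By exchangeability, if $f(1)=0$ then
$$\mathbb E\sum_{v\text{ split}}\frac{|v|\,f(|v|)}{a_{|v|}}=n\int_0^\infty\mathbb Ef(B_n(s))\,ds.\tag{3.2}$$

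Since $\xi$ is non-lattice with $\mathbb E\xi_1=\mathcal E$, the renewal theorem [5] applies to $U(dz):=\int_0^\infty\mathbb P(\xi_s\in dz)\,ds$. It states that $U([z,z+b])\to b/\mathcal E$ as $z\to\infty$, for each $b>0$. Also $\sup_zU([z,z+1])<\infty$. The same tools are used for beta-splitting trees in [3, 10].

The next lemma, proved in the Appendix, describes a single large clade. Let $A_n:=S_n/g(n)$ and $Z_n:=\mathbf 1'A_n\mathbf 1/n$.

**Lemma 3.3.**

1. *$\sup_n\mathbb E\|A_n\|_F^4<\infty$, and hence $\sup_n\mathbb EZ_n^4<\infty$.*
2. *$Z_n$ converges in distribution to some $Z\ge0$ with $0<\mathbb EZ<\infty$. If $\alpha=0$ then $\mathbb EZ=1/a_2$.*
3. *There is a non-increasing $G:(0,\infty)\to[0,\infty)$, not identically zero, such that $\mathbb EN(A_n,s)\to G(s)$ at each continuity point of $G$.*

For a node $v$, write $Z_v:=\bar S_v/h(|v|)$. Given $|v0|$ and $|v1|$, the variables $Z_{v0}$ and $Z_{v1}$ are independent and distributed as $Z_{|v0|}$ and $Z_{|v1|}$. Below, $\tilde Z$ denotes an independent copy of $Z$.

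### 3.2. Clades of intermediate size

**Lemma 3.4.** *For $r\ge1$, and $p\in(0,1]$ with $J_p<\infty$,*
$$\mathbb E\sum_{r<|v|\le2r}\frac1{a_{|v|}}\le\frac{Cn}r,\qquad\mathbb E\sum_{r<|v|\le2r}\omega(\rho_v)^p\le\frac{Cn}r,$$
*where the sums run over splits.*

*Proof.* From $j\ge2$, the chain $B_n$ jumps to a value at most $j/2$ at rate $\int2x\,\mathbb P(1+\mathrm{Bin}(j-1,x)\le j/2)\,\nu(dx)$. This is positive for each $j$, and has a positive lower limit by Fatou's lemma. So the expected time that $B_n$ spends in $(r,2r]$ is bounded, and (3.2) gives the first inequality. The second follows because, by Jensen's inequality,
$$a_j\,\mathbb E\big[\omega(\rho_v)^p\,\big|\,|v|=j\big]=\int\mathbb E\,\omega\big(\mathrm{Bin}(j,x)/j\big)^p\,\nu(dx)\le J_p.\qquad∎$$

**Lemma 3.5.** *Let $f(y,x,z,\tilde z)$ be bounded and continuous, and vanish unless $(y,x)$ lies in a fixed compact subset of $(0,\infty)\times(0,1)$. In the intermediate limit,*
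$$\frac mn\,\mathbb E\sum_{v\text{ split}}f\Big(\frac{|v|}m,\rho_v,Z_{v0},Z_{v1}\Big)\longrightarrow\frac1{\mathcal E}\iint\mathbb Ef(y,x,Z,\tilde Z)\,\frac{dy}{y^2}\,\nu(dx).$$

*Proof.* With $B\sim\mathrm{Bin}(j,x)$, define
$$F_j(y):=\int\mathbb Ef(y,B/j,Z_B,\tilde Z_{j-B})\,\nu(dx),\qquad F(y):=\int\mathbb Ef(y,x,Z,\tilde Z)\,\nu(dx),$$
where the terms with $B\in\{0,j\}$ are zero. The integrands are bounded by $C\omega(x)$. By Lemma 3.3 and dominated convergence, $F_j(y_j)\to F(y)$ whenever $y_j\to y$. The supports lie in a common compact set, so $F_j\to F$ uniformly.

The left side in the lemma equals $\frac mn\mathbb E\sum_vF_{|v|}(|v|/m)/a_{|v|}$. By Lemma 3.4, replacing $F_{|v|}$ with $F$ changes it by $o(1)$. Put $\psi(y):=F(y)/y$. By (3.2), the resulting expression is
$$\int\psi_{n,m}(ne^{-z}/m)\,U(dz),\quad\text{where}\quad\psi_{n,m}(y):=\mathbb E\,\psi\Big(\frac{1+\mathrm{Bin}(n-1,ym/n)}m\Big).$$
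By the inequalities of Markov and Chebyshev, $\psi_{n,m}\to\psi$ locally uniformly, and $|\psi_{n,m}(y)|\le C\min\{y,1/y\}$ for large $m$. The image of $U$ under $z\mapsto ne^{-z}/m$ gives bounded mass to each interval $[y,2y]$, and converges vaguely to $dy/(\mathcal Ey)$. So the integral tends to $\mathcal E^{-1}\int\psi(y)\,dy/y$. ∎

Approximating from below, the right side also bounds the lower limit for every non-negative lower semicontinuous $f$.

### 3.3. Cutting the tree

For $1\le r<n$, the *cut* $\mathcal C_r$ consists of the nodes $w$ with $|w|\le r$ whose parent has more than $r$ leaves. Their leaf sets partition the leaves. Given the shape above the cut, including the sizes $|w|$, the trees $T_w$ are independent copies of $\mathbb T_{|w|}$. We have
$$S=S^{>r}+\bigoplus_{w\in\mathcal C_r}S_w,\qquad S^{>r}:=\sum_{v\ne\circ,\ |v|>r}\ell(v)\delta_v\delta_v'.\tag{3.3}$$
Let $W_{n,r}:=|w|/r$, where $w\in\mathcal C_r$ is the ancestor of a uniformly chosen leaf.

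**Lemma 3.6.**

1. *$\mathbb P(W_{n,r}\le\epsilon)\le C\epsilon^\eta$ for all $\epsilon>0$.*
2. *As $r\to\infty$ and $n/r\to\infty$, $W_{n,r}$ converges in distribution to a variable $W$ with a density on $(0,1)$.*
3. *For $m,M\ge1$ with $Mm<n$, and $\epsilon>0$, we have $\mathbb EN(S^{>Mm},\epsilon g(m))\le C\epsilon^{-1/2}M^{-\eta}\,n/m$.*

*Proof.* (1) We may assume $\epsilon\le1/2$. Fix $p<1$ with $J_p<\infty$. A node $w\in\mathcal C_r$ with $|w|\le\epsilon r$ is the smaller child of its parent $v$, so $|w|\le(|v|\omega(\rho_v))^p(\epsilon r)^{1-p}$. By Lemma 3.4, the parents with $2^ir<|v|\le2^{i+1}r$ account for at most $Cn(\epsilon2^{-i})^{1-p}$ such leaves on average. Sum over $i\ge0$.

(2) Let $\psi\ge0$ be continuous with compact support in $(0,1)$. By symmetry between the children, $\mathbb E\psi(W_{n,r})=\frac rn\mathbb E\sum_vf(|v|/r,\rho_v)$, where $f(y,x):=2yx\,\psi(yx)\mathbf 1_{\{y>1\}}$. Lemma 3.5 and the substitution $u=yx$ give
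$$\liminf\mathbb E\psi(W_{n,r})\ge\int_0^1\psi(u)\Big(\frac2{\mathcal Eu}\int_0^ux\,\nu(dx)\Big)du.$$
The function in parentheses integrates to one, by the definition of $\mathcal E$. Every subsequential limit law on $[0,1]$ dominates this probability law, and therefore equals it.

(3) Let $r=Mm$. By Lemma 3.4, (3.1) and $\alpha<1$, the edges in $S^{>r}$ have expected total length at most
$$\sum_{i\ge0}\frac{Cn\,h(2^{i+1}r)}{2^ir}\le\frac{Cn\,h(r)}r\le\frac{Cn\,h(m)}{M^{2\eta}m}.$$
Apply Lemma 2.3 and Jensen's inequality. ∎

## 4. Eigenvalues and Diagonal Entries of Large Random ORB-trees

For $m\ge1$, define
$$N_S(m):=N(S,g(m)),\qquad N_D(m):=\#\{\text{splits }v:\lambda_v>g(m)\}.$$
The second count differs from $N(D,g(m))$ by at most one. We find the mean of each count and then show that both concentrate.

### 4.1. Mean number of large eigenvalues

**Proposition 4.1.** *For all $n,m\ge1$, $\mathbb EN_S(m)\le Cn/m$. In the intermediate limit, $\frac mn\mathbb EN_S(m)$ converges to some $c_S\in(0,\infty)$.*

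*Proof.* By (1.1) and Lemma 3.3, $\mathbb EN(S_j,g(m)/2)\le C(g(j)/g(m))^2\le Cj/m$ for $j\le m$. This proves the bound when $n\le m$. For $n>m$, use (3.3) with $r=m$, together with (1.1) and Lemma 3.6(3).

Fix $M>1$ and let $r=Mm$. Put $\Sigma:=\sum_{w\in\mathcal C_r}N(S_w,g(m))$. Then $\frac mn\mathbb E\Sigma$ is the mean of the bounded function $j\mapsto\frac mj\mathbb EN(A_j,g(m)/g(j))$ at $j=rW_{n,r}$. If $j/r\to u\in(0,1)$, this function tends to $(Mu)^{-1}G((Mu)^{-1-\alpha})$, except for countably many $u$. Since $W$ has a density,
$$\frac mn\mathbb E\Sigma\longrightarrow c(M):=\mathbb E\big[(MW)^{-1}G\big((MW)^{-1-\alpha}\big)\big].$$
This is positive for large $M$, because $G$ is positive near zero.

Let $\underline c$ and $\overline c$ be the lower and upper intermediate limits of $\frac mn\mathbb EN_S(m)$. As $g((1+\epsilon)m)\ge(1+\epsilon)g(m)$, the decomposition (3.3) gives
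$$\Sigma\le N_S(m),\qquad N_S((1+\epsilon)m)\le\Sigma+N(S^{>r},\epsilon g(m)).\tag{4.1}$$
Hence $c(M)\le\underline c$, and $\overline c/(1+\epsilon)\le c(M)+C\epsilon^{-1/2}M^{-\eta}$. Letting $M\to\infty$ and then $\epsilon\to0$ shows that $\overline c=\underline c>0$. ∎

### 4.2. Mean number of large diagonal entries

Define
$$Q(x):=x(1-x)\big(x^\alpha Z+(1-x)^\alpha\tilde Z\big),\qquad c_D:=\frac1{\mathcal E}\int\mathbb E\big[Q(x)^\theta\big]\,\nu(dx).$$
For $x\le1/2$ we have $x\tilde Z/4\le Q(x)\le x(Z+\tilde Z)$. So $c_D>0$, and $c_D$ is finite if and only if $J_\theta$ is. Since $a_2=\int2x(1-x)\,\nu(dx)$, Lemma 3.3(2) gives
$$c_D=1/\mathcal E\quad\text{when }\alpha=0.\tag{4.2}$$

We say that *condition (F)* holds if $J_p<\infty$ for some $p\in(0,\theta)$. It is automatic when $\alpha=0$.

**Proposition 4.2.** *In the intermediate limit, $\liminf\frac mn\mathbb EN_D(m)\ge c_D$. Under (F), the limit exists and equals $c_D$, and for all $n,m,M\ge1$,*
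$$\mathbb EN_D(m)\le C\frac nm,\qquad\mathbb E\,\#\{\text{splits }v:|v|>Mm,\ \lambda_v>g(m)\}\le CM^{-\eta}\frac nm.\tag{4.3}$$

*Proof.* Consider first the splits for which $(y,x):=(|v|/m,\rho_v)$ lies in the box $[1/M,M]\times[\epsilon,1-\epsilon]$. By (2.1) and regular variation, uniformly over these splits,
$$\lambda_v/g(m)=(1+o(1))\,y^{1+\alpha}x(1-x)\big(x^\alpha Z_{v0}+(1-x)^\alpha Z_{v1}\big).$$
The limit measure in Lemma 3.5 charges neither the boundary of the box nor the set where $y^{1+\alpha}Q(x)=1$. So the contribution of the box to $\frac mn\mathbb EN_D(m)$ tends to
$$\frac1{\mathcal E}\iint_{\text{box}}\mathbb P\big(y^{1+\alpha}Q(x)>1\big)\frac{dy}{y^2}\,\nu(dx).$$
As the box grows this increases to $c_D$, because $\int_{Q^{-\theta}}^\infty y^{-2}dy=Q^\theta$. This proves the lower bound.

Now assume (F). By (2.1), $\lambda_v\le\omega(\rho_v)g(|v|)(Z_{v0}+Z_{v1})$. So for $0<q\le2$,
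$$\mathbb P\big(\lambda_v>g(m)\,\big|\,|v0|,|v1|\big)\le C\big(\omega(\rho_v)\,g(|v|)/g(m)\big)^q.$$
We sum this over dyadic ranges of $|v|$, using Lemma 3.4, to bound the remaining contributions to $\frac mn\mathbb EN_D(m)$.

- For $|v|>Mm$, take $q=p$ and choose $\alpha'>\alpha$ with $p(1+\alpha')<1$. By (3.1), the contribution is at most $C\sum_{i\ge0}(2^iM)^{p(1+\alpha')-1}\le CM^{-\eta}$.
- For $|v|\le m/M$, take $q=2$, and use $\omega^2\le\omega$ and $g(|v|)/g(m)\le|v|/m$. The contribution is at most $C\sum_{2^i\le m/M}2^i/m\le C/M$.
- For $m/M\le|v|\le Mm$ and $\omega(\rho_v)<\epsilon$, take $q=2$ and use $\omega^2\le\epsilon\omega$. The contribution is at most $C_M\epsilon$.

The first two estimates give (4.3). Letting $\epsilon\to0$ and then $M\to\infty$ gives the limit. ∎

### 4.3. Concentration at all intermediate scales

**Proposition 4.3.** *Let $K_n\to\infty$. In probability, and uniformly over $K_n\le m\le n/K_n$, we have $\frac mnN_S(m)\to c_S$. If (F) holds or $c_D=\infty$, then likewise $\frac mnN_D(m)\to c_D$.*

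*Proof.* Let $N$ be either count and $c$ its constant. Suppose first that $c<\infty$. Fix $\epsilon\in(0,1)$ and take $m\in[K_n/4,4n/K_n]$. Put $k:=n/m$ and $M:=k^{1/8}$, and cut at $r:=Mm$. Let $N^w$ be the count $N(m)$ for the tree $T_w$, and let $\Sigma:=\sum_{w\in\mathcal C_r}N^w$.

For both counts, $N^w\le\|S_w\|_F^2/g(m)^2$. Also $g(|w|)/g(m)\le CM|w|/m$, by (3.1). Given the cut, Lemma 3.3(1) therefore yields
$$\operatorname{Var}(\Sigma\mid\text{cut})\le C\sum_w(M|w|/m)^4\le CM^7k=Ck^{15/8}.$$
So $\Sigma$ is within $\epsilon k$ of its conditional mean, except with probability $C\epsilon^{-2}k^{-1/8}$.

By Lemma 3.6(1) and Markov's inequality, the trees with $|w|\le\sqrt M\,m$ contain at most $\epsilon n$ leaves, except with probability $C\epsilon^{-1}k^{-\eta}$. They then add at most $C\epsilon k$ to the conditional mean. For every other $w$, Propositions 4.1 and 4.2 show that the conditional mean of $N^w$ is within $\epsilon|w|/m$ of $c|w|/m$. This holds for all large $n$, uniformly in $m$. Thus $|\Sigma-ck|\le C\epsilon k$, except with probability $C_\epsilon k^{-\eta}$.

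Next, $\Sigma\le N(m)$ and $N((1+\epsilon)m)\le\Sigma+R$, for some $R\ge0$ with $\mathbb ER\le C_\epsilon M^{-\eta}k$. For $N_S$ this follows from (4.1) and Lemma 3.6(3), and for $N_D$ from (4.3). Therefore
$$N(m)\ge(c-C\epsilon)k\quad\text{and}\quad N((1+\epsilon)m)\le(c+C\epsilon)k,$$
except with probability $C_\epsilon k^{-\eta}$.

Apply this at all points $m=n(1+\epsilon)^{-i}$ of the range. The exceptional probabilities form a geometric series with sum $O(K_n^{-\eta})$. Monotonicity of $N$ covers the values between these points, and $\epsilon$ is arbitrary.

If $c_D=\infty$, the argument for the lower bound applies with any finite number in place of $c$. ∎

Now $\mu_k>g(m)$ if and only if $N_S(m)\ge k$. Take $m=(1\pm\epsilon)c_Sn/k$ and apply the proposition with $\sqrt{K_n}$. Arguing in the same way for the diagonal, regular variation gives
$$\mu_k\simeq c_S^{1+\alpha}g(n/k),\qquad\text{and under (F)}\qquad\lambda_{(k)}\simeq c_D^{1+\alpha}g(n/k).\tag{4.4}$$
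If $J_\theta=\infty$ then $c_D=\infty$, and the same argument shows that $\lambda_{(k)}/g(n/k)$ diverges. This proves the first assertion of Theorem 3.2 and its part 3.

## 5. Spectrum Approximation in Large Random ORB-trees

It remains to compare $c_S$ with $c_D$.

### 5.1. Equality of the constants under Zipf's law

*Proof of Theorem 3.2(1).* Let $\alpha=0$. Define $\chi(t):=1/g^{-1}(t)$ for $g(1)\le t\le g(n)$, and $\chi(t):=0$ otherwise. Then
$$\mathcal L(n):=\int_0^\infty\chi(t)\,dt=\int_1^n\frac{dg(m)}m=h(n)-h(1)+\int_1^n\frac{h(m)}m\,dm.$$
Since $h$ is slowly varying, $\mathcal L(n)/h(n)\to\infty$. For fixed $K$, the ranges $m\le K$ and $m\ge n/K$ contribute $O(h(n))=o(\mathcal L(n))$ to the integral in $dg(m)/m$.

We claim that
$$\mathbb E\int_0^\infty\big|N(S,t)-c_S\,n\chi(t)\big|\,dt=o(n\mathcal L(n)).\tag{5.1}$$
The range $t<g(1)$ contributes at most $ng(1)$. The range $t>g(n)$ contributes $O(g(n))$, because $\mathbb EN(S,t)\le C(g(n)/t)^2$. Both are $o(n\mathcal L(n))$. The rest equals
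$$n\int_1^n\mathbb E\Big|\frac mnN_S(m)-c_S\Big|\,\frac{dg(m)}m.$$
The expectation here is bounded. It tends to zero in the intermediate limit, because the non-negative variables $\frac mnN_S(m)$ converge to $c_S$ in probability and their means do too. This proves (5.1).

The same proof gives (5.1) with $D$ and $c_D$ in place of $S$ and $c_S$, since $\|D\|_F\le\|S\|_F$. But
$$\int_0^\infty N(S,t)\,dt=\operatorname{tr}S=\operatorname{tr}D=\int_0^\infty N(D,t)\,dt.$$
So $\operatorname{tr}S/(n\mathcal L(n))$ converges in probability to both $c_S$ and $c_D$. By (4.2), $c_S=c_D=1/\mathcal E$, and (4.4) gives $\lambda_{(k)}\simeq\mu_k$. Finally,
$$\sum_k|\mu_k-\lambda_{(k)}|=\int_0^\infty|N(S,t)-N(D,t)|\,dt,$$
which has mean $o(n\mathcal L(n))$ by the two versions of (5.1). ∎

### 5.2. Large off-diagonal entries

The next lemma holds for every $\alpha\in[0,1)$. Given $m$ and $\eta$, call a split $u$ *coupled* if there is a split $v\ne u$ with
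$$\lambda_u,\lambda_v\le g(m)/\eta\quad\text{and}\quad|\hat S(u,v)|\ge\eta\,g(m).$$

**Lemma 5.1.** *There is $\eta>0$ such that the expected number of coupled splits is at least $\eta n/m$ whenever $m$ and $n/m$ are large enough.*

*Proof.* Choose $z>0$ with $\mathbb P(z<Z<2z)>0$. Call a split $v$ *good* if $m<|v|<1.1m$, $0.1<\rho_v<0.2$, and $Z_{v0},Z_{v1}\in(z,2z)$. A good split has $\lambda_v\le Cg(m)$. It also has $g(|v0|)\le g(|v1|)/4$, so
$$|v1|\bar S_{v1}-|v0|\bar S_{v0}=g(|v1|)Z_{v1}-g(|v0|)Z_{v0}\ge\tfrac z2\,g(0.8m).\tag{5.2}$$

The children of a good split have fewer than $m$ leaves. So good splits have disjoint leaf sets, and $\mathbb T_j$ has at most $j/m$ of them. By Lemma 3.5, there are $\epsilon>0$ and $M$ such that their expected number is at least $\epsilon j/m$ when $m\ge M$ and $j\ge Mm$. In that case $\mathbb T_j$ contains a good split with probability at least $\epsilon$.

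Now consider the splits $u$ with $3Mm<|u|<4Mm$ and $1/3<\rho_u<2/3$. By Lemma 3.5, their expected number is eventually at least a positive multiple of $n/m$. Condition on the sizes of the children of such a split. Then $T_{u0}$ contains a good split $v$ with probability at least $\epsilon$. By (2.1) and Markov's inequality, $\lambda_u\le Cg(m)$ with probability at least $1-\epsilon/2$, for a suitable $C$. When both events occur, (2.2) and (5.2) give
$$|\hat S(u,v)|\ge(8Mm)^{-1/2}(0.09m)^{1/2}\,\tfrac z2\,g(0.8m).$$
So $u$ is coupled if $\eta$ is small enough. ∎

A coupled split satisfies $\lambda_u\ge\hat S(u,v)^2/\lambda_v\ge\eta^3g(m)$ and
$$\|(S-\lambda_u)\varphi_u\|_2\ge|\hat S(u,v)|\ge\eta^2\lambda_u.$$
Thus, even when $\alpha=0$, the relative residual stays bounded away from zero for a positive proportion (in expectation) of the wavelets at each intermediate scale. This is why residual bounds such as those in [15, Section 5] cannot yield Theorem 3.2(1).

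### 5.3. Separation of the constants

*Proof of Theorem 3.2(2).* Let $t:=g(m)$, $f(x):=x/(x+t)$, and $P:=\hat S+tI$. For $v\ne u$, comparison with the $2\times2$ principal submatrix gives
$$P^{-1}(u,u)\ge\frac1{P(u,u)-P(u,v)^2/P(v,v)}\ge\frac1{P(u,u)}+\frac{P(u,v)^2}{P(u,u)^2P(v,v)}.$$
Hence every term of
$$\operatorname{tr}f(D)-\operatorname{tr}f(S)=\sum_ut\Big(P^{-1}(u,u)-\frac1{P(u,u)}\Big)$$
is non-negative, and each coupled split contributes at least $\eta^2/(1+1/\eta)^3$. By Lemma 5.1, in the intermediate limit,
$$\liminf\frac mn\,\mathbb E\big[\operatorname{tr}f(D)-\operatorname{tr}f(S)\big]>0.\tag{5.3}$$

On the other hand, $\operatorname{tr}f(S)=\int_0^\infty N(S,st)(1+s)^{-2}ds$. For fixed $s$ we have $g^{-1}(st)/m\to s^\theta$, so $\frac mn\mathbb EN(S,st)\to c_Ss^{-\theta}$.

To pass to the limit we need a dominating function. For $s\ge1$ a constant will do. Since $\alpha>0$, we may fix $\theta'\in(\theta,1)$. For $s<1$ put $m':=bs^{\theta'}m$, where the constant $b\in(0,1)$ is so small that (3.1) gives $g(m')\le st$ whenever $m'\ge1$. Then $\mathbb EN(S,st)\le Cn/m'$, by Proposition 4.1 if $m'\ge1$ and trivially otherwise. So $\frac mn\mathbb EN(S,st)\le Cs^{-\theta'}$, which is integrable at zero.

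The same reasoning applies to $D$, by Proposition 4.2. The left side of (5.3) therefore equals
$$(c_D-c_S)\int_0^\infty\frac{s^{-\theta}}{(1+s)^2}\,ds.$$
So $c_D>c_S$, and (4.4) gives the result with $\kappa=(c_D/c_S)^{1+\alpha}$. ∎

## 6. Beta-splitting Trees and the Microbial Tree of Life

### 6.1. The two thresholds

*Proof of Theorem 1.3.* Take $\nu(dx)=x^\beta(1-x)^\beta dx$, and let $h$ interpolate the $a_j$ linearly. The branch lengths are then i.i.d., and $J_p<\infty$ if and only if $p>-1-\beta$.

If $\beta>-1$, then $a_j$ increases to the finite total mass $a_\infty$ of $\nu$. So $\alpha=0$, and differentiating the beta integral gives $\mathcal E/a_\infty=\Psi(2\beta+3)-\Psi(\beta+2)$.

If $\beta=-1$, then $a_j=2\sum_{i<j}1/i\sim2\ln j$. Again $\alpha=0$, and $\mathcal E=2\int_0^1\frac{\ln(1/x)}{1-x}dx=\pi^2/3$. In both cases Theorem 3.2(1) applies.

If $\beta<-1$, the substitution $x=y/j$ near each endpoint gives $a_j\sim2j^{|\beta|-1}\int_0^\infty(1-e^{-y})y^\beta dy$. So $\alpha=|\beta|-1$ and $\theta=1/|\beta|$. Condition (F) holds exactly when
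$$|\beta|-1<1/|\beta|,$$
that is, when $|\beta|<\phi$. Otherwise $J_\theta=\infty$. Parts 2 and 3 of Theorem 3.2 complete the proof. ∎

The thresholds depend on the branch lengths as well as the shape. With $h\equiv1$, the mean lengths of the internal edges are the mean holding times of the continuous-time model. Theorem 3.2(1) then gives $\lambda_{(k)}\simeq\mu_k$ for every $\beta>-2$.

### 6.2. The Greengenes observation

Sparsification was proved in [15] for uniformly random trees. For those trees, with i.i.d. lengths as in Theorem 1.3, the Haar-like diagonal overestimates the intermediate eigenvalues by a constant factor. So sparsity does not imply spectral accuracy. Accuracy does hold at $\beta=-1$, the value suggested by empirical tree shapes, and this is the most unbalanced member of the family for which it holds.

The accuracy of the largest eigenvalue of Greengenes has a separate, classical cause. Let $\lambda=\lambda_v$ be the largest diagonal entry, and let $\sigma:=\|(S-\lambda)\varphi_v\|_2$, which [15, Section 5] expresses in terms of the tree. If $\lambda>\operatorname{tr}S/2$ then
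$$\frac{\sigma^2}\lambda\le\mu_1-\lambda\le\frac{\sigma^2}{2\lambda-\operatorname{tr}S}.$$
The first inequality is $\varphi_v'S(\mu_1-S)\varphi_v\ge0$. The second is Temple's inequality $\varphi_v'(S-\mu_1)(S-b)\varphi_v\ge0$, with $b:=\operatorname{tr}S-\lambda\ge\mu_2$. The reported value $\lambda\approx0.77\operatorname{tr}S$ makes the two bounds agree within a factor of $1.5$.

Our rank-by-rank results concern random models, and make no claim about bounded ranks or ranks proportional to $n$. Whether Greengenes, with its branch lengths, is well described by a model with $\alpha=0$ is an empirical question. For an individual tree, the guarantees proved here are Theorem 2.1, Corollary 2.2 and the last display.

## Appendix A. Proof of Lemma 3.3

**Moments.** Let $\tau_{ij}$ be the time at which $\Pi$ separates $i$ and $j$. It is exponential with rate $a_2$. Let $\mathcal P$ be the set of splits of $\mathbb T_n$ that are ancestors of both $1$ and $2$. Then
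$$\tau_{12}=\sum_{v\in\mathcal P}\frac{Y_v}{a_{|v|}},\qquad\frac{S_n(1,2)}{h(n)}=\sum_{v\in\mathcal P}\frac{h(|v|)}{h(n)}\frac{X_v}{a_{|v|}}.\tag{A.1}$$
Conditioning on the shape, the inequalities of Minkowski and Jensen give $\|S_n(1,2)/h(n)\|_{L^4}\le\|X\|_{L^4}\|\tau_{12}\|_{L^4}$. The same argument with $\max_{1<j\le n}\tau_{1j}$, adding the leaf edge, gives $\|S_n(1,1)/h(n)\|_{L^4}\le C\ln(2n)$. Part 1 follows from exchangeability, Minkowski's inequality, and $Z_n\le\|A_n\|_F$.

**Convergence of the entries.** Replacing $X_v$ with $Y_v$ in the second sum of (A.1) gives $\int_0^{\tau_{12}}h(B_n(s))/h(n)\,ds$, which has the same mean. This integral is at most $\tau_{12}$, and converges in $L^2$ to $\int_0^{\tau_{12}}e^{-\alpha\xi_s}ds$.

If $\nu$ is infinite then $a_j\to\infty$. The replacement error then has second moment at most
$$C\,\mathbb E\sum_{v\in\mathcal P}a_{|v|}^{-2}=C\,\mathbb E\int_0^{\tau_{12}}\frac{ds}{a_{B_n(s)}}\longrightarrow0.$$

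If $\nu$ is finite, attach an independent copy of $X$ to each division in $\Pi$, and use it for the corresponding split of every $\mathbb T_n$. The block of $1$ divides finitely many times up to $\tau_{12}$, and all these divisions appear in $\mathbb T_n$ for large $n$. So the sum in (A.1) converges term by term almost surely, and in $L^2$ by the moment bound.

In either case $S_n(i,j)/h(n)\to\Gamma_{ij}$ in $L^2$ for $i\ne j$. The array $\Gamma$ is symmetric and exchangeable, and $\mathbb E\Gamma_{12}=\mathbb E\int_0^{\tau_{12}}e^{-\alpha\xi_s}ds$. This mean is positive, and equals $1/a_2$ if $\alpha=0$.

The averages of $\Gamma_{ij}$ over distinct $i,j\le n$ form a reverse martingale, so they converge in $L^1$ to some $Z$ with $\mathbb EZ=\mathbb E\Gamma_{12}$. They differ from $Z_n$ by $o(1)$ in $L^1$, which proves part 2. (For the Yule model this is essentially the known limit of the cophenetic index; see [4].)

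**Convergence of the spectrum.** We truncate, in the spirit of [18]. Let $A_n^R$ have zero diagonal and off-diagonal entries $\min\{\Gamma_{ij},R\}/n$. By the above,
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E\|A_n-A_n^R\|_F^2=0.$$
By exchangeability, $\mathbb E\operatorname{tr}[(A_n^R)^q]$ converges for each integer $q\ge2$, since terms with a repeated index contribute $O(1/n)$.

Let $f$ be bounded and Lipschitz, and vanish on $(-\infty,s]$ for some $s>0$. As $\|A_n^R\|_F\le R$, approximating $f(x)/x^2$ by polynomials on $[-R,R]$ shows that $\mathbb E\operatorname{tr}f(A_n^R)$ converges. Also $|f(x)-f(y)|\le C_f|x-y|(|x|+|y|)$, so the Hoffman–Wielandt inequality gives
$$|\operatorname{tr}f(A_n)-\operatorname{tr}f(A_n^R)|\le C_f\|A_n-A_n^R\|_F\big(\|A_n\|_F+\|A_n^R\|_F\big).$$
The last factor is bounded in $L^2$, uniformly in $n$ and $R$. Hence $\mathbb E\operatorname{tr}f(A_n)$ converges. Placing the indicator of $(s,\infty)$ between two such functions yields $G$. Finally, $\mathbb EN(A_n,s)\ge\mathbb P(Z_n>s)$, so $G$ is not identically zero. ∎
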